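# The Price of Per-Round Loss Normalization in Dynamic Metric Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** The losses in online metric learning vary widely in size from pair to pair. The OCELAD tracker of Greenewald, Kelley and Hero copes by rescaling them in every round, which discards their magnitudes. We determine what discarding magnitudes costs. Suppose the unseen sequence of magnitudes lies in a known class $\mathcal A\subseteq[0,1]^T$ that contains the all-ones sequence. For every such class, the minimax dynamic regret is, up to constant factors, the usual rate plus the Rademacher width of $\mathcal A$. The added term depends on neither the dimension nor the drift. For strongly convex losses and magnitudes bounded below, the minimax static regret is of order $\log T$ plus the *square* of a tapered width, which depends on the order of the rounds. In particular, regret stays logarithmic even if an adversary secretly reweights $\sqrt t$ of the first $t$ rounds, for every $t$. We also show that OCELAD itself can have linear regret on i.i.d. data, contrary to its stated guarantee.

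## I. Introduction

A metric tracker receives pairs of points labeled similar or dissimilar, and maintains a Mahalanobis distance that fits the recent labels. Since the drift rate is unknown, it is common to run several learners and combine them by multiplicative weights. This requires a bound on the losses, which is awkward to supply when they grow with the squared distance between the points.

Greenewald, Kelley and Hero [1] avoid the bound. Their combiner, OCELAD, divides the learners' regrets in each round by the largest absolute regret of that round. Given the learners' outputs, its weights do not change if each round's loss is multiplied by its own positive constant. The combiner thus sees the shape of each loss but is *blind* to its magnitude.

This paper asks how well any blind procedure can do. The same question arises when some comparisons matter more than others to a user who does not say which. Constant magnitudes cost nothing and arbitrary ones force linear regret, so the answer must depend on the class of possible magnitude sequences. We give matching upper and lower bounds, class by class, for convex and for strongly convex losses.

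### A. Related Work

The method of [1], [2] combines mirror descent for metric learning [3] with the dyadic ensemble of [4]. Later work sharpened interval regret [5], dynamic regret [6] and their combination [7], and removed the need to know a Lipschitz constant [8]. These methods observe magnitudes. Discarding them is known to bias stochastic gradient methods [9], and our example against OCELAD uses a distribution of the same kind.

The closest earlier results control regret under many weightings of the rounds at once. Blum and Mansour [10] handle $N$ weightings at an extra cost of $O(\sqrt{T\log N})$. Specialists [11] handle $N$ subsets of rounds at cost $O(\log N)$ for losses such as the square loss. Exponential discounts are treated in [12], and $k$ outlying rounds, at additive cost $O(k)$, in [13]. Sequential complexities [14] give general nonconstructive upper bounds. To our knowledge, none of these determines the minimax rate for a general class of weightings.

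We borrow several tools. Rademacher width governs prediction with static experts [15], and our lower bound adapts the potential used there. Algorithmic chaining appears in [16], [17], and sums of learners indexed by temporal patterns in [18]. Lifting to a cone comes from approachability [19]. From [20] we take distance-based surrogate gradients, the separation of radius from direction, and centering at past iterates.

Section II sets up the problem. Sections III and IV construct the algorithms, and Section V states their guarantees and the matching lower bounds. Section VI treats specific classes and OCELAD, and Section VII concludes. Proofs are in the appendices.

## II. Metric Learning with Unobserved Magnitudes

At time $t\le T$, a pair with difference $\mathbf u_t\in\mathbb R^n$, $\|\mathbf u_t\|\le1$, is labeled $y_t=1$ (similar) or $y_t=-1$ (dissimilar). For a fixed threshold $\mu\ge1$ and a bound $c\ge\mu+1$, the hinge loss is

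$$\ell_t(\mathbf M)=\max\{0,\,1-y_t(\mu-\mathbf u_t^T\mathbf M\mathbf u_t)\},\qquad 0\preceq\mathbf M\preceq c\mathbf I.\tag{1}$$

More generally, let $\Theta$ be a compact convex subset of a Euclidean space, with diameter $D>0$ and $0\in\Theta$. The learner outputs $\hat\theta_t\in\Theta$ and then sees a convex loss $\ell_t$. We assume a subgradient $g_t$ at $\hat\theta_t$ satisfies

$$\|g_t\|\le1,\qquad|\langle g_t,\theta-\theta'\rangle|\le c\quad\text{for all }\theta,\theta'\in\Theta,\tag{2}$$

where $0<c\le D$. General 1-Lipschitz losses have $c=D$. Problem (1), in the Frobenius norm, has $D=c\sqrt n$.

The true loss is $a_t\ell_t$. A *blind learner* knows that $a=(a_1,\dots,a_T)$ lies in a class $\mathcal A$, but never observes it. Its regret on an interval $I$ against $\boldsymbol\theta=\{\theta_t\}$ is

$$R_{a,\boldsymbol\theta}(I)=\sum_{t\in I}a_t\big(\ell_t(\hat\theta_t)-\ell_t(\theta_t)\big).$$

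Let $\gamma_{\boldsymbol\theta}(I)=\sum_{t,t+1\in I}\|\theta_{t+1}-\theta_t\|$. We write $\mathcal R(\mathcal A,\gamma)$ for the minimax regret on $[1,T]$, with the worst case taken over losses, $a\in\mathcal A$, and comparators of path length at most $\gamma$. By Jensen's inequality a randomized learner can be replaced by its mean output, so we consider deterministic ones.

Let $\epsilon_t$ be independent uniform signs, and let $b\mathcal A=\{(b_ta_t)_t:a\in\mathcal A\}$. The *width* and the *tapered width* of $\mathcal A$ are

$$\mathcal W(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\sum_ta_t\epsilon_t,\qquad
\omega(\mathcal A)=\sup_{\substack{b_1\ge\dots\ge b_T\ge0\\ \|b\|_2\le1}}\mathcal W(b\mathcal A).$$

Width is unchanged by translations and by sign changes of coordinates. By the contraction principle, $\mathcal W(b\mathcal A)\le\mathcal W(b'\mathcal A)$ whenever $|b_t|\le b'_t$ for all $t$.

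We put $\operatorname{rad}\mathcal A=\sup_{a\in\mathcal A}\|a\|_2$ and write $\mathbf 1$ for the all-ones sequence. Throughout, $T\ge2$, and $C$ is a universal constant that may change from line to line.

## III. Chained Ensemble of Signed Sequences (CHESS)

Instead of one learner per time interval, we use one per *link*. A link is a signed vector in $\mathbb R^T$, and each magnitude sequence is approximated by a sum of links.

**Lemma 1.** *Let $\mathcal A\subset\mathbb R^T$ be nonempty and bounded, and let $p\ge1$. There are sets $\mathcal D_m\subset\mathbb R^T$, indexed by finitely many integers $m$ with $2^m\ge p$, such that $|\mathcal D_m|\le2^{2^{m+1}}$ and every $a\in\mathcal A$ can be written as $a^\circ+\sum_md^m$, with $d^m\in\mathcal D_m$ and*

$$\|a^\circ\|_1+\sum_m2^{m/2}\|d^m\|_2\le C\big(\mathcal W(\mathcal A)+\sqrt p\,\operatorname{rad}\mathcal A\big).$$

CHESS takes as input $N$ *tasks* $(\mathcal A_i,\Gamma_i)$, where $\mathcal A_i\subset[0,\infty)^T$ is nonempty and bounded and $\Gamma_i\ge D$ is a movement budget. It applies Lemma 1 to each $\mathcal A_i$ with

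$$p_i=D\Gamma_i/c^2+\log N.$$

Every nonzero link $d$, at every level of every task, gets its own learner. The learners work with one extra coordinate. Define

$$K=\{\alpha(D,\theta):\alpha\ge0,\ \theta\in\Theta\},\qquad K_1=\{\alpha(D,\theta):0\le\alpha\le1,\ \theta\in\Theta\}.$$

Given the vectors $L_t$ constructed in the next section, the learner for a link $d$ of task $i$ starts at $0$ and takes Euclidean projected steps

$$z_{t+1}(d)=\Pi_{K_1}\Big(z_t(d)-\frac{\sqrt{D\Gamma_i}}{\|d\|_2}\,d_tL_t\Big).\tag{3}$$

## IV. Cone-Projected Multiplicative Blending (COMB)

Links can be negative, so a weighted sum of the learners may leave $K$. We project it back in a norm suited to (2). Let

$$\mathcal G=\{G:\|G\|\le\sqrt2,\ |\langle G,z\rangle|\le c\text{ for all }z\in K_1\},\qquad\|\zeta\|_{\mathcal G}=\max_{G\in\mathcal G}\langle G,\zeta\rangle.$$

Since $K$ is a closed convex cone, the minimax theorem gives

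$$\min_{z\in K}\|\zeta-z\|_{\mathcal G}=\max\{\langle Q,\zeta\rangle:Q\in\mathcal G,\ \langle Q,z\rangle\le0\text{ for all }z\in K\}.\tag{4}$$

> **Algorithm 1: CHESS-COMB**
>
> Give each link $d$ of level $m$ the weight $w_1(d)=N^{-1}e^{-2^{m+2}}$ and the rate $\beta_d=\sqrt{2\log(1/w_1(d))}/\|d\|_2$. For $t=1,\dots,T$:
>
> 1. Form $\zeta_t=\sum_dw_t(d)\tanh(\beta_dd_t)\,z_t(d)$.
> 2. Let $\bar z_t$ and $Q_t$ attain the two sides of (4) at $\zeta_t$.
> 3. Write $\bar z_t=\alpha_t(D,\hat\theta_t)$ and output $\hat\theta_t$, taking $\hat\theta_t=0$ if $\alpha_t=0$.
> 4. Observe $g_t$. Set $G_t=(-\langle g_t,\hat\theta_t\rangle/D,\ g_t)$ and $L_t=G_t+Q_t$.
> 5. Set $r_t(d)=-\langle L_t,z_t(d)\rangle/(2c)$ and $w_{t+1}(d)=w_t(d)\big(1+r_t(d)\tanh(\beta_dd_t)\big)$.
> 6. Update the learners by (3).

Now suppose the losses are $\lambda$-strongly convex and $a_t\in[\nu,1]$ with $\nu>0$. The cost of blindness grows with the size of the region being searched, so we keep that region small. A blind learner chooses only a direction, and the radius grows only when those directions show an observed profit. We call this Radius Adapted to Maximum Profit (RAMP).

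Let $J=\lfloor\log_2T\rfloor+1$ and $B_j=[2^j,2^{j+1})\cap[1,T]$ for $0\le j<J$.

> **Algorithm 2: RAMP**
>
> An inner learner on the unit ball runs throughout and supplies directions $v_t$.
>
> At the start of block $B_j$, let $o_j$ be the mean output over $B_{j-1}$, with $o_0=0$. Set $\eta_j=16/(\nu^2\lambda2^j)$ and reset $H_t=H^*_t=0$. For $t\in B_j$:
>
> 1. Form $\tilde\theta_t=o_j+\eta_jH_t^*v_t$ and output $\hat\theta_t=\Pi_\Theta(\tilde\theta_t)$.
> 2. Let $n_t$ be the unit vector along $\tilde\theta_t-\hat\theta_t$, or $0$ if these points agree.
> 3. Observe $g_t$ and send the gradient $q_t=(g_t+n_t)/2$ to the inner learner.
> 4. Set $h_t=-\langle q_t,v_t\rangle$, $H_{t+1}=H_t+h_t$ and $H^*_{t+1}=\max\{H^*_t,H_{t+1}\}$.

## V. Minimax Regret of Blind Learners

We begin with the general guarantee, which holds even when the $g_t$ are chosen adaptively.

**Theorem 1 (CHESS-COMB).** *Assume (2). For every task $i$, every $a\in\mathcal A_i$, every union $S$ of at most $k$ intervals, and every comparator with $kD+\gamma_{\boldsymbol\theta}([1,T])\le\Gamma_i$,*

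$$\sum_{t\in S}a_t\langle g_t,\hat\theta_t-\theta_t\rangle\le C\Big(c\,\mathcal W(\mathcal A_i)+\operatorname{rad}(\mathcal A_i)\sqrt{D\Gamma_i+c^2\log N}\Big).$$

One task per interval and budget gives a guarantee of the kind sought in [1], with one additional term.

**Corollary 1 (Strongly adaptive dynamic regret).** *For every nonempty $\mathcal A\subseteq[0,1]^T$, a single blind learner satisfies, for all $a\in\mathcal A$, all intervals $I$ and all comparators,*

$$R_{a,\boldsymbol\theta}(I)\le C\sqrt{|I|\big(D^2+D\gamma_{\boldsymbol\theta}(I)+c^2\log T\big)}+Cc\,\mathcal W(\mathbf 1_I\mathcal A).$$

The next theorem shows that the width is the right additional term.

**Theorem 2 (Minimax dynamic regret).** *Let $\mathbf 1\in\mathcal A\subseteq[0,1]^T$ and $\gamma\ge0$.*

*(i) For convex 1-Lipschitz losses on any $\Theta$, with universal constants,*

$$\mathcal R(\mathcal A,\gamma)\asymp\min\Big\{DT,\sqrt{TD(D+\gamma)}\Big\}+D\,\mathcal W(\mathcal A).$$

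*(ii) For the metric learning problem (1), with constants depending only on $c$,*

$$\mathcal R(\mathcal A,\gamma)\asymp\min\Big\{T,\sqrt{T(n+\gamma\sqrt n)}\Big\}+\mathcal W(\mathcal A).$$

In (ii), the price of blindness does not grow with $n$ or $\gamma$. Blindness is free, up to constants, exactly when the width is at most of the order of the ordinary regret.

The hypothesis $\mathbf 1\in\mathcal A$ cannot simply be dropped. Index the rounds by the non-root nodes of a complete binary tree of depth $h$, parents first, and let $\mathcal A$ consist of the indicators of root-to-leaf paths. Choosing the path greedily gives $\mathcal W(\mathcal A)\ge h/2$. Yet continuing gradient descent at each node from the state left at its parent gives static regret $O(D\sqrt h)$.

Curvature changes the form of the answer. Let $\mathcal R_\lambda(\mathcal A)$ be the minimax regret against a fixed comparator for 1-Lipschitz, $\lambda$-strongly convex losses. After rescaling, these include (1) with a squared Frobenius regularizer.

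**Theorem 3 (Strongly convex losses).** *Normalize $D=2$, and let $0<\lambda\le1/4$ and $\mathbf 1\in\mathcal A\subseteq[\nu,1]^T$. Then*

$$\frac1C\big(\lambda\log T+\omega(\mathcal A)^2\big)\le\mathcal R_\lambda(\mathcal A)\le\frac C{\nu^3\lambda}\big(\log T+\omega(\mathcal A)^2\big).$$

*The upper bound is attained by RAMP with CHESS-COMB as its inner learner.*

For fixed $\lambda$ and $\nu$, the rate is therefore $\log T+\omega(\mathcal A)^2$ for every class and in every dimension.

CHESS can have exponentially many members. The following variant needs only two projections per round and no knowledge of $\mathcal A$ beyond $\nu$.

**Corollary 2 (Efficient RAMP).** *In the setting of Theorem 3, let the inner learner be projected gradient descent with step $2^{-j/2}$ on $B_j$. For every $a\in[\nu,1]^T$, the static regret is at most*

$$\frac C{\nu^3\lambda}\bigg(\log T+\sum_j2^{-j}\Big(\sum_{t\in B_j}(1-a_t)\Big)^2\bigg).$$

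## VI. Results

### A. Specific Magnitude Classes

The table gives the two prices for several subclasses of $[1/2,1]^T$. An *altered* round has an arbitrary magnitude in $[1/2,1]$, and an unaltered round has magnitude 1.

| Class | Convex price $\mathcal W$ | Strongly convex price $\omega^2$ |
|---|---|---|
| $[1-\sigma,1]^T$, $\sigma\le1/2$ | $\sigma T/2$ | $\sigma^2T/4$ |
| First $k$ rounds altered | $k/4$ | $k/16$ |
| Last $k$ rounds altered | $k/4$ | $k^2/(16T)$ |
| At most $\sqrt t$ of the first $t$ rounds altered, for all $t$ | $\le\sqrt T/2$ | $O(\log T)$ |
| Contained in a $k$-dimensional subspace | $\le\sqrt{kT}$ | $\le k$ |
| $N$ sequences | $\le\sqrt{2T\log N}$ | $\le2\log N$ |

In the first three rows the supremum separates over coordinates. It gives $\mathcal W(b\mathcal A)=\frac\sigma2\sum_tb_t$ or $\frac14\sum_{t\text{ altered}}b_t$, and the best $b$ is constant on $[1,T]$, $[1,k]$ and $[1,T]$, respectively.

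In the fourth row, the $i$th altered round occurs no earlier than time $i^2$. Hence $\mathcal W(b\mathcal A)\le\frac12\sum_ib_{i^2}$ for nonincreasing $b\ge0$. Cauchy–Schwarz and $\sum_i(2i-1)b_{i^2}^2\le\|b\|_2^2$ then bound $\omega$. The last two rows follow from $\operatorname{rad}(b\mathcal A)\le\|b\|_2$ and the standard width bounds for subspaces and finite sets.

The last row recovers the orders known from [10], [11]. The second and third show that, with curvature, late alterations can be much cheaper than early ones. In the fourth row, paying for each altered round, or for the logarithm of the number of possible position sets, costs at least order $\sqrt T$. The true regret is of order $\log T$. Corollary 2 attains the optimal strongly convex rate in each of the first four rows.

### B. Linear Regret of OCELAD

OCELAD's base learners do observe magnitudes, so one might hope that they compensate for the blind combiner. They need not.

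In [1], one learner runs on each interval $I=[i2^j,(i+1)2^j)$, with $i\ge1$ and $j\ge0$. Its weight starts at $\eta_I=\min\{1/2,|I|^{-1/2}\}$ and evolves as

$$w_{t+1}(I)=w_t(I)\Big(1+\eta_I\frac{r_t(I)}{\max_{I'\ni t}|r_t(I')|}\Big).\tag{5}$$

Here $r_t(I)$ is the weighted mean loss of the active learners minus the loss of learner $I$, and we read $0/0$ as $0$. The output is the weighted mean of the active estimates. As usual, the estimates charged at time $t$ depend only on earlier rounds.

**Theorem 4.** *Take (1) with $n=1$, $\mu=1$ and $c=2$. Let the pairs be i.i.d., similar with $u_t^2=1$ with probability $1/4$, and otherwise dissimilar with $u_t^2=1/6$. If the unit-length learners start at the identity metric, then, whatever the other learners do, OCELAD has expected regret at least $T/5376$ against $M=0$.*

This covers the retro-initialized ensemble RICE of [1], with a fixed threshold and that initialization. That ensemble satisfies the hypothesis of Theorem 1 in [1] and [2], which would give regret $O(\sqrt T\log T)$. That theorem is therefore false as stated.

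## VII. Conclusion and Future Work

Discarding loss magnitudes costs the Rademacher width of their class for convex losses, and the squared tapered width for strongly convex ones. Both prices are additive and independent of the dimension.

Three questions remain open. We do not know whether the optimal rates are attainable in polynomial time for general convex classes. Theorem 3 treats only fixed comparators, and its dependence on $\lambda$ and $\nu$ is not tight. Finally, the tree example shows that classes without a dominating sequence need a different complexity measure.

## Appendix A: Guarantees for CHESS-COMB

We use two published results. The first combines the Bednorz–Latała theorem [21] with Talagrand's majorizing measure theorem [22]. For every nonempty bounded $\mathcal A\subset\mathbb R^T$ there are sets $U_m\subset\mathbb R^T$, $m\ge0$, with $|U_m|\le2^{2^m}$, such that each $a\in\mathcal A$ has some $a'\in\mathbb R^T$ with

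$$\|a-a'\|_1+\sum_{m\ge0}2^{m/2}\operatorname{dist}_2(a',U_m)\le C\,\mathcal W(\mathcal A).\tag{6}$$

The second is the standard bound for projected gradient descent [23]. On a convex set of diameter $D'$, with step $\eta$, gradients $\nabla_t$ and any starting point, the linear regret against a comparator of path length $P$ is at most

$$\frac{D'^2+2D'P}{2\eta}+\frac\eta2\sum_t\|\nabla_t\|^2.\tag{7}$$

**Proof of Lemma 1.** Put $m_0=\lceil\log_2p\rceil$ and $m_1=\max\{m_0,\lceil\log_2T\rceil\}$. For $v\in U_{m_0}$, let $v^\flat$ minimize $\|v-x\|_1+2^{m_0/2}\|x\|_2$ over $x$. Define

$$\mathcal D_{m_0}=\{v^\flat:v\in U_{m_0}\},\qquad\mathcal D_m=U_m-U_{m-1}\quad(m_0<m\le m_1).$$

Given $a$, take $a'$ from (6) and let $\pi_m\in U_m$ be nearest to $a'$. Set $d^{m_0}=\pi_{m_0}^\flat$ and $d^m=\pi_m-\pi_{m-1}$ for $m>m_0$. Then

$$a^\circ=(a-a')+(a'-\pi_{m_1})+(\pi_{m_0}-\pi_{m_0}^\flat).$$

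By (6) and $\|x\|_1\le2^{m_1/2}\|x\|_2$, the first two terms and the links with $m>m_0$ contribute at most $C\mathcal W(\mathcal A)$. For the rest, test the minimization with $x=a+\pi_{m_0}-a'$:

$$\|\pi_{m_0}-\pi_{m_0}^\flat\|_1+2^{m_0/2}\|\pi_{m_0}^\flat\|_2\le\|a'-a\|_1+2^{m_0/2}\|\pi_{m_0}-a'\|_2+\sqrt{2p}\,\|a\|_2.$$

Applying (6) again finishes the proof. ∎

**Proof of Theorem 1.** By (2), $G_t\in\mathcal G$, so $L_t\in2\mathcal G$ and $|r_t(d)|\le1$. All weights are therefore positive. Since $\langle G_t,\bar z_t\rangle=0$,

$$\langle L_t,\zeta_t\rangle=\langle G_t,\zeta_t-\bar z_t\rangle+\|\zeta_t-\bar z_t\|_{\mathcal G}\ge0.$$

The total weight changes in round $t$ by $-\langle L_t,\zeta_t\rangle/(2c)\le0$. It starts at no more than $\sum_{m\ge0}(4e^{-4})^{2^m}<1$, so every $w_{T+1}(d)\le1$.

For $|r|\le1$ and real $x$, convexity gives $1+r\tanh x\ge e^{rx}/\cosh x\ge e^{rx-x^2/2}$. For a link of task $i$ and level $m$, it follows that

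$$\sum_td_tr_t(d)\le\frac{\log(1/w_1(d))}{\beta_d}+\frac{\beta_d\|d\|_2^2}2\le\sqrt{10}\;2^{m/2}\|d\|_2,\tag{8}$$

where we used $\log N\le p_i\le2^m$.

Let $z_t^*=(D,\theta_t)$ for $t\in S$ and $z_t^*=0$ otherwise. Define the linear functional

$$F(x)=-\sum_tx_t\langle L_t,z_t^*\rangle,\qquad x\in\mathbb R^T.$$

It satisfies $|F(x)|\le2c\|x\|_1$. Since $a_t\ge0$ and $\langle Q_t,z_t^*\rangle\le0$,

$$\sum_{t\in S}a_t\langle g_t,\hat\theta_t-\theta_t\rangle=-\sum_ta_t\langle G_t,z_t^*\rangle\le F(a).$$

The set $K_1$ has diameter at most $\sqrt2D$, the sequence $z^*$ has path length at most $3\Gamma_i$, and $\|L_t\|^2\le8$. Thus (7) gives

$$\sum_td_t\langle L_t,z_t(d)-z_t^*\rangle\le10\sqrt{D\Gamma_i}\,\|d\|_2\le10c\,2^{m/2}\|d\|_2.$$

Adding $2c$ times (8) yields $F(d)\le17c\,2^{m/2}\|d\|_2$. The theorem follows from $F(a)=F(a^\circ)+\sum_mF(d^m)$ and Lemma 1. ∎

**Proof of Corollary 1.** Use the at most $T^3$ tasks $(\mathbf 1_I\mathcal A,lD)$, with $I$ an interval and $l\in\{1,\dots,T\}$. Extend the comparator as a constant on each side of $I$. Apply Theorem 1 with $S=I$ and $l=\lceil1+\gamma_{\boldsymbol\theta}(I)/D\rceil$, and use convexity of the losses. ∎

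## Appendix B: Lower Bounds

Random signs reveal the width only in rounds where the learner stays away from the comparator. We therefore place the comparator at a random point of a Cantor set, and penalize the learner whenever it moves toward the possible positions.

**Lemma 2.** *Let $\mathbf 1\in\mathcal A\subseteq[0,1]^T$ and $1\ge\delta_1\ge\dots\ge\delta_T>0$. Let each $x_t\in\mathbb R$ be a function of $(\sigma_s,m_s)_{s<t}$. Then there are $\sigma_t\in\{-1,1\}$ and $m_t,\theta\in[-1,1]$, with $|\theta-m_t|\le\delta_t$, such that*

$$\sup_{a\in\mathcal A}\sum_ta_t\sigma_t(x_t-\theta)\ge\frac{\mathcal W(\delta\mathcal A)}{112}.$$

*Proof.* Let $i(t)$ be the least integer with $e_t:=4^{-i(t)}\le\frac34\delta_t$. Then $i(t)\ge1$ is nondecreasing and $e_t>\frac3{16}\delta_t$. With independent uniform signs $\xi_i$, put

$$\theta=\sum_{i\ge1}\xi_i4^{-i},\qquad m_t=\sum_{1\le i<i(t)}\xi_i4^{-i}.$$

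Then $\frac23e_t\le|\theta-m_t|\le\frac43e_t\le\delta_t$.

Call round $t$ *near* if $\Delta_t:=|x_t-m_t|\le e_t/3$. In a near round let $\sigma_t$ be a fresh uniform sign. Otherwise let $\sigma_t=\operatorname{sign}(x_t-m_t)$. Put $Y_t=\sigma_t(x_t-\theta)$ and

$$\Phi_t=\mathbb E_\epsilon\sup_{a\in\mathcal A}\Big[\sum_{s\le t}a_sY_s+\frac13\sum_{s>t}a_se_s\epsilon_s\Big].$$

For fixed $Y_1,\dots,Y_{t-1}$, we have $\Phi_t=\phi(Y_t)$ with $\phi$ convex and 1-Lipschitz, and $\Phi_{t-1}=\frac12[\phi(e_t/3)+\phi(-e_t/3)]$.

In a near round, $|x_t-\theta|\ge e_t/3$. Averaging over $\sigma_t$ alone, $Y_t$ has mean zero and, by convexity, $\Phi_t$ has mean at least $\Phi_{t-1}$.

In any other round, $|Y_t|\le5\Delta_t$, so $\Phi_t\ge\Phi_{t-1}-6\Delta_t$. The earlier fresh signs and $(\xi_i)_{i<i(t)}$ determine $x_t$, $m_t$ and $\sigma_t$. Conditionally on them, $\theta$ has mean $m_t$, so $Y_t$ has mean $\Delta_t$.

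Hence $\mathbb E[\Phi_t+6\sum_{s\le t}Y_s]$ is nondecreasing. It starts at $\frac13\mathcal W(e\mathcal A)\ge\frac1{16}\mathcal W(\delta\mathcal A)$. Because $\mathbf 1\in\mathcal A$, it ends at no more than $7\,\mathbb E\sup_a\sum_ta_tY_t$. Some realization therefore satisfies the claim. ∎

A blind learner's outputs do not depend on $a$, so $a$ may be selected after the losses.

**Proof of Theorem 2.** The upper bounds follow from Theorem 1 with the single task $(\mathcal A,D+\gamma)$, together with the trivial bound $cT$. For the lower bounds it suffices to treat the two terms separately.

(i) Take a diameter of $\Theta$ with midpoint $o$ and unit direction $e$, and use the losses $\sigma_t\langle e,\cdot-o\rangle$. Lemma 2, with $\delta=\mathbf 1$ and $x_t=2\langle e,\hat\theta_t-o\rangle/D$, gives regret at least $D\mathcal W(\mathcal A)/224$.

The other term is standard [6]. Take $a=\mathbf 1$ and uniform signs, and split time into $k=\min\{T,1+\lfloor\gamma/D\rfloor\}$ nearly equal segments. The comparator uses the better endpoint of the diameter on each segment. By Khintchine's inequality, the expected regret is at least $D\sqrt{kT}/C$.

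(ii) When $\mathbf u_t$ is the $i$th coordinate vector, the loss is at least $1+y_t(M_{ii}-\mu)$, with equality if $|M_{ii}-\mu|\le1$. Take $i=1$, $y_t=\sigma_t$, $x_t=(\hat{\mathbf M}_t)_{11}-\mu$ and the comparator $(\mu+\theta)\mathbf I$. Lemma 2 gives regret at least $\mathcal W(\mathcal A)/112$.

For the other term, let $k=1+\lfloor\gamma/(2\sqrt n)\rfloor$. Split time into $\min\{T,nk\}$ nearly equal cells, cycling through the coordinates, one per cell. Use uniform labels and $a=\mathbf 1$. A diagonal comparator with entries $\mu\pm1$ can make the better choice in every cell while switching at most $k-1$ times, each time by at most $2\sqrt n$. By Khintchine's inequality, the expected regret is at least $\sqrt{T\min\{T,nk\}}/C$. ∎

**Proof of the lower bound in Theorem 3.** With $o$ and $e$ as above, the losses

$$\tfrac12\sigma_t\langle e,\cdot-o\rangle+\tfrac\lambda2\|\cdot-o-m_te\|^2$$

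are 1-Lipschitz and $\lambda$-strongly convex. By Lemma 2, the regret against $o+\theta e$ can be made at least $\mathcal W(\delta\mathcal A)/224-\frac\lambda2\|\delta\|_2^2$.

Let $b$ be positive and nonincreasing with $\|b\|_2\le1$, and set $\delta_t=\min\{1,\tau b_t\}$ for $\tau>0$. Since $(x-1)_+\le x^2$, we have $\mathcal W(\delta\mathcal A)\ge\tau\mathcal W(b\mathcal A)-\tau^2$. The regret is thus at least $\tau\mathcal W(b\mathcal A)/224-\tau^2$. Taking the supremum over $\tau$ and $b$ gives $\omega(\mathcal A)^2/448^2$.

For the logarithmic term, take $a=\mathbf 1$ and the losses $\frac\lambda2\|\cdot-o-y_te\|^2$ with $|y_t|\le1$. The minimax regret for the losses $\frac12(x-y_t)^2$ is of order $\log T$ [24], which gives $\lambda\log T/C$. ∎

## Appendix C: Guarantees for RAMP

Define the inner learner's largest weighted interval regret in block $j$ by

$$E_j(a)=\max_{I\subseteq B_j,\ \|v\|\le1}\ \sum_{t\in I}a_t\langle q_t,v_t-v\rangle,$$

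where the empty interval is allowed. Let $\bar E_j$ be the largest of $E_j(a)$, $E_j(a-\nu\mathbf 1)$, $E_j(\mathbf 1-a)$ and $E_j(\mathbf 1)$. The two shifted sequences let us compare the observed profit with the hidden one in both directions.

**Lemma 3.** *For any inner learner and any $a\in[\nu,1]^T$, the static regret of RAMP is at most*

$$D+\frac{64}{\nu^3\lambda}\sum_j2^{-j}(2\bar E_j+1)^2.$$

*Proof.* Fix $\theta\in\Theta$. The projection gives $\langle n_t,\hat\theta_t-\theta\rangle\ge0$, and $\|g_t\|\le1$ gives $\langle g_t+n_t,\tilde\theta_t-\hat\theta_t\rangle\ge0$. With strong convexity, these imply

$$a_t\big(\ell_t(\hat\theta_t)-\ell_t(\theta)\big)\le2a_t\langle q_t,\tilde\theta_t-\theta\rangle-\frac{\nu\lambda}2\|\hat\theta_t-\theta\|^2.\tag{9}$$

Fix a block $j\ge1$. Write $\eta=\eta_j$, $E=\bar E_j$, and $\theta-o_j=\Delta v$ with $\Delta=\|\theta-o_j\|$ and $\|v\|\le1$. Let $H$ and $H^*$ be the values after the block's last round, before the reset. With sums over the block,

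$$\sum a_t\langle q_t,\tilde\theta_t-\theta\rangle=-\eta\sum a_tH_t^*h_t+\Delta\sum a_th_t+\Delta\sum a_t\langle q_t,v_t-v\rangle.\tag{10}$$

The last term is at most $\Delta E$. Taking the comparator $0$ in the definition of $E_j$ shows that

$$-\sum_{t\in I}a'_th_t\le E\tag{11}$$

for every subinterval $I$ and each of the four sequences $a'$ defining $\bar E_j$. We use (11) three times.

- With $a'=\mathbf 1-a$, it gives $\sum a_th_t\le H+E\le H^*+E$.
- With $a'=a-\nu\mathbf 1$, it gives $-\sum(a_t-\nu)H_t^*h_t\le H^*E$. Indeed, the nondecreasing sequence $H_t^*$ is a nonnegative combination of indicators of suffixes, with total coefficient at most $H^*$.
- With $a'=\mathbf 1$, on the rounds after the maximum is reached, it gives $H\ge H^*-E$.

The running maximum increases by at most 1 per round, and $H_{t+1}=H^*_{t+1}$ whenever it increases. Summation by parts therefore gives

$$\sum H_t^*h_t=H^*H-\sum(H^*_{t+1}-H^*_t)H^*_{t+1}\ge\tfrac12(H^*)^2-H^*\big(E+\tfrac12\big).$$

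Consequently (10) is at most

$$-\frac{\nu\eta}2(H^*)^2+H^*\big(\Delta+\eta(2E+1)\big)+2\Delta E\le\frac{2\Delta^2}{\nu\eta}+\frac{2\eta}\nu(2E+1)^2.$$

Here we maximized over $H^*$ and used $2\Delta E\le\Delta^2/(\nu\eta)+\nu\eta E^2$.

Now sum (9) over time. By Jensen's inequality, the $\Delta^2$ term of block $j$ satisfies

$$\frac{4\Delta^2}{\nu\eta_j}=\frac{\nu\lambda}2\,2^{j-1}\|o_j-\theta\|^2\le\frac{\nu\lambda}2\sum_{t\in B_{j-1}}\|\hat\theta_t-\theta\|^2,$$

so it is canceled by the negative terms of block $j-1$. In round 1 we have $n_1=0$, and the linear term in (9) is at most $D$. The remaining terms give the claim. ∎

**Proof of the upper bound in Theorem 3.** For $\psi\in\mathbb R^J$, let $b^\psi_t=2^{-j/2}\psi_j$ on $B_j$. Define

$$\mathcal A'=\mathcal A\cup(\mathcal A-\nu\mathbf 1)\cup(\mathbf 1-\mathcal A),\qquad\mathcal B=\bigcup_{\psi\ge0,\ \|\psi\|_2\le1}b^\psi\mathcal A'.$$

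Then $\operatorname{rad}\mathcal B\le1$. We first bound $\mathcal W(\mathcal B)$.

For a unit vector $\psi$, the least nonincreasing majorant of $|b^\psi|$ has squared norm at most $\sum_j2^j\sum_{l\ge j}2^{-l}\psi_l^2\le2$. Let $\mathcal A''$ be any of the three pieces of $\mathcal A'$. By the invariance and contraction properties of width, the variable

$$X_{\psi,\mathcal A''}=\sup_{a\in\mathcal A''}\sum_tb^\psi_ta_t\epsilon_t$$

has mean at most $\sqrt2\,\omega(\mathcal A)$. By bounded differences, it is subgaussian about its mean with variance proxy 1.

Take a $1/2$-net of the unit sphere of $\mathbb R^J$ with at most $5^J$ points. The norm of a vector is at most twice its largest inner product with a net point. Hence, with $\psi$ ranging over the net,

$$\mathcal W(\mathcal B)\le2\,\mathbb E\max_{\psi,\mathcal A''}X_{\psi,\mathcal A''}\le C\big(\omega(\mathcal A)+\sqrt J\big).$$

As the inner learner, run CHESS-COMB on the unit ball with the single task $(\mathcal B,4J)$. Given $a'\in\mathcal A'$, choose in each block an interval and a vector attaining $E_j(a')$. There are at most $J$ intervals, and the vectors form a path of length at most $2J$. Theorem 1 gives

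$$\sum_j\psi_j2^{-j/2}E_j(a')\le C\big(\omega(\mathcal A)+\sqrt J\big)$$

for all $\psi\ge0$ with $\|\psi\|_2\le1$. Thus $\sum_j2^{-j}E_j(a')^2\le C(\omega(\mathcal A)^2+J)$. All four sequences defining $\bar E_j$ lie in $\mathcal A'$, so Lemma 3 completes the proof. ∎

**Proof of Corollary 2.** By (7), $E_j(\mathbf 1)\le3\cdot2^{j/2}$. Each of the four sequences has the form $\alpha\mathbf 1\pm(\mathbf 1-a)$ with $\alpha\in[0,1]$. Hence $\bar E_j\le3\cdot2^{j/2}+2\sum_{t\in B_j}(1-a_t)$, and Lemma 3 applies. ∎

## Appendix D: Proof of Theorem 4

On $[0,2]$ the two losses are $M$ and $2-M/6$. The mean slope is $1/8$, so the expected regret against $0$ is $\frac18\sum_t\mathbb E\hat M_t$.

Let $M_t(I)$ be the estimate of learner $I$, and put

$$s_t(I)=\frac{M_t(I)-\hat M_t}{\max_{I'\ni t}|M_t(I')-\hat M_t|}.$$

The normalized regret in (5) equals $-y_ts_t(I)$. The quantity $w_t(I)/\eta_I$ therefore starts at 1, stays positive, and has increment $-y_tw_t(I)s_t(I)$. This increment has conditional mean $\frac12w_t(I)s_t(I)$. Since $\hat M_t$ is the weighted mean, the increments sum to zero in every round.

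If $\hat M_t\le1/2$, the unit-length learner, whose estimate is 1, forces the denominator to be at least $1/2$. Its own value of $s_t$ is at least $(1-\hat M_t)/(2-\hat M_t)\ge1/3$. If $\hat M_t>1/2$, we use $s_t\ge-1$. In both cases,

$$s_t(I)\ge-2\hat M_t\ \text{ for all }I\ni t,\qquad s_t(I)\ge\tfrac13-3\hat M_t\ \text{ if }|I|=1.$$

We sum the expected increments in three groups.

- The unit-length learner has weight $1/2$ and contributes at least $\frac1{12}-\mathbb E\hat M_t$ per round.
- The active learners of lengths 2, 4, 8 and 16 have total weight below 13, because $w_t(I)\le\eta_I(1+\eta_I)^{|I|-1}$. They contribute at least $-13\,\mathbb E\hat M_t$ per round.
- At most $T/16$ longer learners start by time $T$. Each contributes at least $-1$ in total.

Therefore $0\ge T/12-T/16-14\sum_t\mathbb E\hat M_t$. It follows that $\sum_t\mathbb E\hat M_t\ge T/672$, and the expected regret is at least $T/5376$. ∎
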